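\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\lv}{\boldsymbol{\ell}}
\newcommand{\rhov}{\boldsymbol{\rho}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Total Rate Lost by Removing Edges\\ from a Network with a Small Separator}
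\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the rate lost when edge capacity totalling $\delta$ is removed from an acyclic network of error-free links with $k$ independent sources. Jalali, Effros, and Ho treated $k$-unicast networks in which all traffic, except that on one removed edge, passes through a single node. They showed that each source loses at most $\delta$, which allows a total loss of $k\delta$. We show that whenever one node separates the sources from the sinks in the remaining network, the \emph{total} loss is at most $\delta$. The demands and the positions of the affected edges are arbitrary. We then treat separators of any size $h$. After a loss of at most $\delta$ per source and at most $\binom{h}{\lfloor h/2\rfloor}\delta$ in total, the remaining rates are achievable up to a factor $O(h^{3/2}2^h)$. This factor is independent of the number of sources, the size of the network, and the capacities. The additive terms are optimal for every $h$. We do not claim that the factor is optimal for $h\ge 2$.
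\end{abstract}

\section{Problem Statement}

Suppose that $k$ independent sources communicate at rates $\Rv$ over a directed acyclic network $\Nc$ of error-free links. Some links are then weakened or deleted, so that capacity $\delta$ disappears in all, leaving a network $\Nc'$. How much rate must the sources give up?

The edge removal problem of \cite{HEJ,JEH} asks whether $\delta$ per source is enough. The main theorem of \cite{JEH} answers yes for $k$-unicast networks made of a source side and a sink side that communicate only through a node $a$ and through the edge being removed. Two questions remain. First, the theorem charges the same lost capacity to every source, so its bound on the loss in sum rate grows with $k$. Is this necessary? Second, its proof decodes all messages at $a$. What can be said when the traffic passes through several nodes, none of which need be able to decode anything?

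We address both questions in terms of one parameter: the number $h$ of nodes needed to meet all paths from sources to sinks in $\Nc'$. Demands are arbitrary throughout.
\begin{itemize}
\item If $h=1$, the losses of all sources can be made to sum to at most $\delta$ (Theorem~\ref{thm:one}). This contains the main theorem of \cite{JEH} and improves its bound on the total loss by a factor of $k$.
\item For every $h$, there is a loss vector $\lv$, with entries at most $\delta$ and sum at most $\binom{h}{\lfloor h/2\rfloor}\delta$, such that $(\Rv-\lv)^+/c_h$ is achievable on $\Nc'$. Here $c_h$ depends on $h$ alone (Theorem~\ref{thm:many}).
\item The binomial coefficient cannot be lowered, however large $c_h$ is made. Moreover, every graph without a one-node separator, with suitable capacities and one added relay edge, has a total loss arbitrarily close to $2\delta$ (Theorem~\ref{thm:tight}).
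\end{itemize}
The codes we construct on $\Nc'$ have zero error. For networks with a one-node separator, the proof also gives the exact exponent of the probability of correct decoding outside the capacity region (Corollary~\ref{cor:exp}).

\section{Notation}

Logarithms are base two, and $[h]=\{1,\ldots,h\}$. The set of sources is $\Sc=[k]$. For $\Ac\subseteq\Sc$ and $\xv\in\mathbb{R}^k$, we write $\Ac^c=\Sc\setminus\Ac$, $x(\Ac)=\sum_{s\in\Ac}x_s$, and $\{\xv>\tau\}=\{s:x_s>\tau\}$. Vector inequalities and the positive part $\xv^+$ are taken entry by entry. For a random vector $\Mv$, we write $\Mv_\Ac=(M_s)_{s\in\Ac}$.

A \emph{rank function} is a nondecreasing submodular function $f:2^{\Sc}\to\mathbb{R}$ with $f(\emptyset)=0$. Its polymatroid is
\[
\Pc(f)=\{\xv\ge\mathbf{0}:\ x(\Ac)\le f(\Ac)\text{ for all }\Ac\subseteq\Sc\}.
\]
We set $B_h=\binom{h}{\lfloor h/2\rfloor}$. Appendix~A states the combinatorial facts (A1)--(A4) used below.

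\section{System Model}

We use the model of \cite{JEH}. A network $\Nc$ is a finite directed acyclic graph $(\Vc,\Ec)$ with a capacity $C_e>0$ on each edge. Source $s$ is available at node $\alpha(s)$, and node $v$ demands the sources in $\beta(v)\subseteq\Sc$. The nodes in $\alpha(\Sc)$ are \emph{source nodes}, and those with $\beta(v)\ne\emptyset$ are \emph{sinks}. Every source is demanded by at least one sink.

In a code of blocklength $n$ and rate $\Rv$, the messages are independent and uniform on sets $\Mc_s$ of size $\lceil 2^{nR_s}\rceil$. Edge $e$ carries a symbol $W_e$ from an alphabet of size $\lfloor 2^{nC_e}\rfloor$. Each node computes its outgoing symbols and its estimates from its incoming symbols and its own messages. The code \emph{succeeds} on a message tuple if all estimates are correct.

A rate is \emph{achievable} if it has a sequence of codes whose blocklengths tend to infinity and whose success probabilities tend to one. Let $\Rc(\Nc)$ be the closure of the set of achievable rates. Let $\Rc_0(\Nc)\subseteq\Rc(\Nc)$ be the closure of the set of rates of codes that succeed on every message tuple. Both regions are closed under decreasing rates.

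Throughout, $\Nc'$ has the same sources and demands as $\Nc$, and capacities $0\le C'_e\le C_e$ with
\[
\sum_{e\in\Ec}(C_e-C'_e)=\delta .
\]
Edges with $C'_e=0$ are deleted. Removing one edge of capacity $\delta$ is a special case.

A \emph{separator} of a network is a set of nodes that meets every directed path from any source node to any sink. Paths of length zero count, and a separator may contain source nodes and sinks. Our hypotheses concern separators of $\Nc'$, so deleted edges may bypass the separator.

\section{Prior Work}

Ho, Effros, and Jalali \cite{HEJ} posed the problem and proved a loss of at most $\delta$ per source when the sources are co-located. Besides its main theorem, \cite{JEH} obtains the same bound for linear codes, for edges entering terminal nodes, and for demands with tight cut-set bounds. Later work extends it to Abelian group codes \cite{WL} and to codes in which only the function carried by the removed edge is restricted \cite{WLE}. The effect of edge removal on two outer bounds is studied in \cite{LLE}. For undirected networks, Langberg and Effros \cite{LEund} bound the loss by $O(\delta)$, with a constant that depends on the capacities. For noisy multiple access channels, the loss can greatly exceed $\delta$ \cite{NELH}.

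For a general directed network with $m$ source nodes, time sharing among these nodes and applying \cite{HEJ} gives the rate $(\Rv-\delta\mathbf{1})^+/m$ on $\Nc'$. Theorem~\ref{thm:many} replaces $m$ by a function of the separator size. It is the stronger bound when $m>c_h$, that is, when many sources share a narrow part of the network.

Edge removal is related to zero-error communication \cite{LEzero} and to strong converses \cite{KK}. For co-located sources, $\Rc=\Rc_0$ is due to Chan and Grant \cite{CG}. Langberg and Effros \cite{LEzero} reprove this by random binning, and turn a success probability of $2^{-nd}$ into zero error at a cost of about $d$ per source. Fong and Tan \cite{FT} prove an exponential strong converse for networks with tight cut-set bounds, without determining the exponent.

Several of our tools come from this literature. Freezing the symbol on the removed edge, and using the uniform distribution on the surviving messages as the input of a deterministic broadcast channel \cite{Marton,Pinsker}, is the method of \cite{HEJ}. For co-located sources, the total bound $\delta$ can in fact be read from the entropy estimates in that proof. Placing a multiple access stage before the broadcast is the method of \cite{JEH}. The successive conditioning in Lemma~\ref{lem:chain} is in the spirit of the generalized network sharing bound \cite{KTA}. The new ingredients are an inequality that charges $\delta$ only once to both stages, its extension to chains of subsets of a separator, and the duality arguments that turn it into codes.

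\section{Results}

We first reduce edge removal to a question about $\Nc'$ alone. We then describe which rates can be carried to a separator and which can be carried away from it, and relate the two. The theorems follow in Section~\ref{sec:main}.

\subsection{Codes with Small Success Probability}\label{sec:setup}

Call a blocklength-$n$ code a \emph{$d$-code} if it succeeds with probability at least $2^{-nd}$. The following is the averaging argument of \cite{HEJ,LEzero}, written for several edges.

\begin{lemma}\label{lem:freeze}
If $\Rv$ is achievable on $\Nc$, then for every $d>\delta$ there is a $d$-code of rate $\Rv$ on $\Nc'$.
\end{lemma}
\begin{proof}
Take a rate-$\Rv$ code on $\Nc$ with large blocklength $n$ and success probability at least $1/2$. Represent each symbol $W_e$ injectively as a pair $(W'_e,Z_e)$, where $W'_e$ has $\lfloor2^{nC'_e}\rfloor$ possible values and $Z_e$ has
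\[
\left\lceil \lfloor2^{nC_e}\rfloor/\lfloor2^{nC'_e}\rfloor\right\rceil\le 3\cdot2^{n(C_e-C'_e)}
\]
possible values. Then $Z=(Z_e)_{e\in\Ec}$ takes at most $3^{|\Ec|}2^{n\delta}$ values. Hence, for some $z$, the event that the code succeeds and $Z=z$ has probability at least $\frac12 3^{-|\Ec|}2^{-n\delta}$. This exceeds $2^{-nd}$ for large $n$.

On $\Nc'$, send only $W'_e$, which is constant if $e$ is deleted. The receiving node acts as if it had received $(W'_e,z_e)$, and acts arbitrarily if this pair represents no symbol. By induction in topological order, the new code reproduces the old one on all message tuples for which $Z=z$.
\end{proof}

Now fix a separator $\Kc=\{a_1,\ldots,a_h\}$ of $\Nc'$, and a $d$-code on $\Nc'$ of blocklength $n$ and rate $\Rv$. Put $\rho_s=\frac1n\log|\Mc_s|\ge R_s$.

We may assume that each source has its own source node, which has no incoming edges, is not a sink, and is not in $\Kc$. To arrange this, move source $s$ to a new node joined to $\alpha(s)$ by an edge of capacity $\rho_s+1$. The fixed code extends to the enlarged network, and $\Kc$ remains a separator. Any code for the enlarged network can be run on the original one, because $\alpha(s)$ can do the work of the new node.

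Let $\Vc^+$ be the set of nodes reachable from a source node by a path of $\Nc'$ that contains no node of $\Kc$. Let $\Vc^-=\Vc\setminus(\Vc^+\cup\Kc)$. All source nodes lie in $\Vc^+$, all sinks lie in $\Kc\cup\Vc^-$, and no edge goes from $\Vc^+$ to $\Vc^-$.

Let $\Omega$ be the set of message tuples on which the fixed code succeeds. \emph{All entropies below are computed with $\Mv$ uniform on $\Omega$.} The entries of $\Mv$ may therefore be dependent. Since $H(\Mv)\ge n(\rho(\Sc)-d)$ and $H(\Mv_{\Ac^c})\le n\rho(\Ac^c)$,
\begin{equation}\label{eq:dense}
H(\Mv_\Ac\mid\Mv_{\Ac^c})\ge n(\rho(\Ac)-d)\qquad\text{for all }\Ac\subseteq\Sc.
\end{equation}
Finally, let $T_j$ be the tuple of symbols entering $a_j$. It is a function of $\Mv$.

\subsection{Routing to the Separator}

For $j\in[h]$ and $\Ac\subseteq\Sc$, let $f_j(\Ac)$ be the minimum, over node sets $\Uc$ with $\alpha(\Ac)\subseteq\Uc$ and $a_j\notin\Uc$, of the capacity leaving $\Uc$ in $\Nc'$. We record the standard properties of this function.

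\begin{lemma}\label{lem:route}
The function $f_j$ is a rank function, and the following hold.
\begin{enumerate}
\item[(i)] For every $\xv\in\Pc(f_j)$, the sources can send messages to $a_j$ at rates arbitrarily close to $\xv$ by routing along paths that end at $a_j$.
\item[(ii)] For every $\Ac\subseteq\Sc$, there is a tuple $Y$ of edge symbols such that $H(Y)\le nf_j(\Ac)$ and $T_j$ is a function of $(Y,\Mv_{\Ac^c})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $f_j$ is nondecreasing and $f_j(\emptyset)=0$. If $\Uc$ and $\Uc'$ are optimal for $\Ac$ and $\Ac'$, then their union and intersection are feasible for $\Ac\cup\Ac'$ and $\Ac\cap\Ac'$. Submodularity of cut capacity thus gives submodularity of $f_j$.

For (i), add a root with an edge of capacity $x_s$ to each $\alpha(s)$. Consider a cut between the root and $a_j$, and let $\Ac$ index the source nodes on the side of the root. The cut has capacity at least $x(\Ac^c)+f_j(\Ac)\ge x(\Sc)$. By the max-flow min-cut theorem, some flow to $a_j$ saturates all the new edges. Decompose it into paths and forward bits along them.

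For (ii), let $Y$ consist of the symbols leaving an optimal set $\Uc$. By induction in topological order, $Y$ and $\Mv_{\Ac^c}$ determine the inputs of every node outside $\Uc$.
\end{proof}

\subsection{Broadcasting from Part of the Separator}

For $\Jc\subseteq[h]$, define
\[
g_\Jc(\Ac)=\tfrac1n H\bigl(\Mv_\Ac\mid (T_j)_{j\notin\Jc}\bigr).
\]
This is a rank function, by the basic properties of entropy. The tuples $T_1,\ldots,T_h$ determine the inputs of all nodes in $\Kc\cup\Vc^-$, and hence all estimates. On $\Omega$ the estimates are correct, and every source is demanded somewhere. Therefore
\begin{equation}\label{eq:empty}
g_\emptyset=0 .
\end{equation}

\begin{lemma}\label{lem:bc}
Let $\Jc\neq\emptyset$ and $\rv\in\Pc(g_\Jc)$. Suppose that new messages, one for each source, are all known to every $a_j$ with $j\in\Jc$. Then they can be delivered to the sinks that demand them, with zero error and at rates arbitrarily close to $\rv$, using only edges of $\Nc'$ whose tails lie in $\Kc\cup\Vc^-$.
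\end{lemma}
\begin{proof}
Write $T=(T_j)_{j\notin\Jc}$. By (A1) and time sharing, it suffices to treat a greedy vector. After relabeling the sources, this is
\[
r_s=\tfrac1nH(M_s\mid M_1,\ldots,M_{s-1},T).
\]
Let $L$ be a large multiple of $|\Omega|$, and fix a sequence $\tv$ of length $L$ whose type is the distribution of $T$. Call $(\mv_1,\ldots,\mv_s)\in\Mc_1^L\times\cdots\times\Mc_s^L$ \emph{admissible} if the joint type of $(\tv,\mv_1,\ldots,\mv_s)$ is the distribution of $(T,M_1,\ldots,M_s)$. The empty tuple is admissible. All the probabilities involved are multiples of $1/L$. So every admissible tuple of length $s-1$ has the same number $K_s\ge1$ of admissible extensions. This number is the size of a conditional type class, so \cite{CK}
\[
\log K_s=Lnr_s-O(\log L).
\]

Let $N_s=\max\{1,\lfloor K_s/L^2\rfloor\}$, and choose a map $\varphi_s:\Mc_s^L\to[N_s]$ uniformly at random. If $N_s>1$, the probability that $\varphi_s$ misses a given value on all admissible extensions of a given admissible tuple is
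\[
(1-1/N_s)^{K_s}\le \exp(-L^2).
\]
If $N_s=1$, this probability is zero. There are only $2^{O(L)}$ choices of tuple and value. For large $L$, we can thus fix maps $\varphi_1,\ldots,\varphi_k$ for which no value is ever missed.

Given new messages $b_s\in[N_s]$, each $a_j$ with $j\in\Jc$ selects $\mv_1,\ldots,\mv_k$ in turn. It takes $\mv_s$ to be the lexicographically first admissible extension with $\varphi_s(\mv_s)=b_s$. All these nodes obtain the same result. By admissibility, its $L$ coordinates are message tuples in $\Omega$, and the values of $T$ that they produce form the sequence $\tv$.

Consider the $L$ executions of the fixed code on these tuples. Every node of $\Kc$ knows what its inputs would be in these executions: $a_j$ computes them if $j\in\Jc$, and reads them from the constant $\tv$ otherwise. Let each node of $\Kc$ act on these inputs in place of its actual ones, and let the nodes of $\Vc^-$ run the fixed code $L$ times. No edge enters $\Vc^-$ from $\Vc^+$, so every sink acts on the same inputs as in the $L$ executions. A sink that demands $s$ recovers $\mv_s$ and outputs $\varphi_s(\mv_s)=b_s$. The blocklength is $Ln$, and $\frac1{Ln}\log N_s\to r_s$.
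\end{proof}

\subsection{An Inequality for Chains}

The next lemma relates the two families of rank functions. Its important feature is that $d$ appears once, however long the chain is.

\begin{lemma}\label{lem:chain}
Let $\Jc_1\subseteq\cdots\subseteq\Jc_p\subseteq[h]$. Let $\Ac_1,\ldots,\Ac_p$ be disjoint, possibly empty, subsets of $\Sc$ with union $\Ac$. For $j\in[h]$, put $\Dc_j=\bigcup_{i:\,j\notin\Jc_i}\Ac_i$. Then
\[
\rho(\Ac)\le d+\sum_{i=1}^p g_{\Jc_i}(\Ac_i)+\sum_{j=1}^h f_j(\Dc_j).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:route}(ii) to each $\Dc_j$, and let $Y$ collect the resulting $h$ tuples. Then $H(Y)\le n\sum_jf_j(\Dc_j)$, and each $T_j$ is a function of $(Y,\Mv_{\Dc_j^c})$. By \eqref{eq:dense} and the chain rule,
\begin{align*}
n(\rho(\Ac)-d)&\le H(Y)+H(\Mv_\Ac\mid Y,\Mv_{\Ac^c})\\
&=H(Y)+\sum_{i=1}^pH\bigl(\Mv_{\Ac_i}\mid Y,\Mv_{(\Ac_1\cup\cdots\cup\Ac_i)^c}\bigr).
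\end{align*}
If $j\notin\Jc_i$, then $j$ lies in none of $\Jc_1,\ldots,\Jc_i$, so $\Dc_j\supseteq\Ac_1\cup\cdots\cup\Ac_i$. The conditioning variables in the $i$th term therefore determine $T_j$ for every $j\notin\Jc_i$. That term is thus at most $ng_{\Jc_i}(\Ac_i)$.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{thm:one}
Suppose that $\Nc'$ has a separator consisting of one node. For every $\Rv\in\Rc(\Nc)$, there is a vector $\lv\ge\mathbf0$ such that
\[
\sum_{s\in\Sc}\ell_s\le\delta\qquad\text{and}\qquad(\Rv-\lv)^+\in\Rc_0(\Nc').
\]
\end{theorem}
\begin{proof}
First consider a $d$-code of rate $\Rv$ on $\Nc'$, with the notation of Section~\ref{sec:setup}. Write $f=f_1$ and $g=g_{\{1\}}$. For any $\Ac\subseteq\Sc$, apply Lemma~\ref{lem:chain} to the chain $\emptyset\subseteq\{1\}$ and the sets $\Ac,\Ac^c$. By \eqref{eq:empty},
\[
f(\Ac)+g(\Ac^c)\ge\rho(\Sc)-d .
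\]
The polymatroid intersection theorem (A3) now gives $\rv\in\Pc(f)\cap\Pc(g)$ with $r(\Sc)\ge\rho(\Sc)-d$.

Route messages to $a_1$ at rates close to $\rv$ by Lemma~\ref{lem:route}(i), and deliver them by Lemma~\ref{lem:bc}. The first stage uses only edges with tails in $\Vc^+$, and the second uses none of these. Hence $\rv\in\Rc_0(\Nc')$. Since $r_s\le g(\{s\})\le\rho_s$, the vector $\lv=\rhov-\rv$ is nonnegative. Since $\Rv\le\rhov$, we have $(\Rv-\lv)^+\le\rv$. Thus every $d$-code of rate $\Rv$ yields $\lv\ge\mathbf0$ with
\begin{equation}\label{eq:dcode}
\ell(\Sc)\le d,\qquad(\Rv-\lv)^+\in\Rc_0(\Nc').
\end{equation}

Now let $\Rv\in\Rc(\Nc)$. Choose achievable rates tending to $\Rv$, and values of $d$ decreasing to $\delta$. Lemma~\ref{lem:freeze} and \eqref{eq:dcode} give a bounded sequence of loss vectors. Because $\Rc_0(\Nc')$ is closed, any limit point has the required properties.
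\end{proof}

In the networks of \cite[Theorem~1]{JEH}, the node $a$ is a separator once the edge is removed. Theorem~\ref{thm:one} implies that result, because each $\ell_s\le\delta$. It also shows that their sum capacity falls by at most $\delta$, for any number of sessions.

For larger separators, we split each message into parts and assign each part to a subset of the separator.

\begin{theorem}\label{thm:many}
Suppose that $\Nc'$ has a separator of $h\ge1$ nodes, and let
\[
c_h=2h^2B_h+2(2^h-1)=O(h^{3/2}2^h).
\]
For every $\Rv\in\Rc(\Nc)$, there is a vector $\lv\in[0,\delta]^k$ such that
\[
\sum_{s\in\Sc}\ell_s\le B_h\delta\qquad\text{and}\qquad\frac1{c_h}(\Rv-\lv)^+\in\Rc_0(\Nc').
\]
\end{theorem}
\begin{proof}
By the limiting argument that ends the previous proof, it suffices to start from a $d$-code of rate $\Rv$ on $\Nc'$ and prove the statement with $d$ in place of $\delta$. Define the rank function $q(\Ac)=d\min\{|\Ac|,B_h\}$. Every $\lv\in\Pc(q)$ satisfies $\ell_s\le d$ and $\ell(\Sc)\le B_hd$. In this proof, sums over $\Jc$ range over nonempty subsets of $[h]$.

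We claim that there are vectors
\begin{equation}\label{eq:ranges}
\lv\in\Pc(q),\qquad\rv^\Jc\in2\Pc(g_\Jc),\qquad\xv^j\in2hB_h\Pc(f_j)
\end{equation}
such that
\begin{equation}\label{eq:system}
\lv+\sum_\Jc\rv^\Jc-\rhov\ge\mathbf0,\qquad
\xv^j-\sum_{\Jc\ni j}\rv^\Jc\ge\mathbf0\quad(j\in[h]).
\end{equation}

Suppose not. As the vectors range over \eqref{eq:ranges}, the left sides of \eqref{eq:system} fill a compact convex subset of $\mathbb{R}^{k(h+1)}$ that misses the nonnegative orthant. Strict separation gives nonnegative vectors $\wv,\uv^1,\ldots,\uv^h$ such that
\[
\wv\cdot\lv+\sum_\Jc\Bigl(\wv-\sum_{j\in\Jc}\uv^j\Bigr)\cdot\rv^\Jc+\sum_j\uv^j\cdot\xv^j<\wv\cdot\rhov
\]
for all choices in \eqref{eq:ranges}. Put $\vv^\Jc=(\wv-\sum_{j\in\Jc}\uv^j)^+$. A polymatroid is closed under setting entries to zero. So maximizing the left side gives, in the notation of (A2),
\begin{equation}\label{eq:dual}
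\hat q(\wv)+2\sum_\Jc\hat g_\Jc(\vv^\Jc)+2hB_h\sum_j\hat f_j(\uv^j)<\wv\cdot\rhov .
\end{equation}

Fix $\tau>0$. Assign to each $s\in\{\wv>\tau\}$ the label
\[
\Jc(s)=\{j\in[h]:u^j_s\le\tau/(2h)\}.
\]
For each $\Jc\subseteq[h]$, including the empty set, let $\Ac_\Jc$ be the set of sources with label $\Jc$. These sets partition $\{\wv>\tau\}$. If $s\in\Ac_\Jc$, then $\sum_{j\in\Jc}u^j_s\le\tau/2$. Consequently,
\begin{equation}\label{eq:labels}
\Ac_\Jc\subseteq\{\vv^\Jc>\tau/2\}\ \text{ if }\Jc\neq\emptyset,
\qquad
\Ac_\Jc\subseteq\{\uv^j>\tau/(2h)\}\ \text{ if }j\notin\Jc .
\end{equation}

By (A4), the subsets of $[h]$ can be partitioned into $B_h$ chains. Apply Lemma~\ref{lem:chain}, with the sets $\Ac_\Jc$, to each chain that contains the label of some source. There are at most $\min\{|\{\wv>\tau\}|,B_h\}$ such chains, and each $\Jc$ occurs in at most one of them. By \eqref{eq:labels}, every set $\Dc_j$ that arises is contained in $\{\uv^j>\tau/(2h)\}$. Adding the inequalities, and using \eqref{eq:empty}, \eqref{eq:labels}, and monotonicity, we obtain
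\[
\rho(\{\wv>\tau\})\le q(\{\wv>\tau\})+\sum_\Jc g_\Jc(\{\vv^\Jc>\tau/2\})
+B_h\sum_jf_j(\{\uv^j>\tau/(2h)\}).
\]
Integrate over $\tau\in(0,\infty)$. The left side becomes $\wv\cdot\rhov$. By (A2), the right side becomes the left side of \eqref{eq:dual}. This contradiction proves the claim.

We now build the code. Divide the capacity of every edge of $\Nc'$ into $h$ routing shares, each a fraction $2hB_h/c_h$, and $2^h-1$ broadcast shares, each a fraction $2/c_h$. These fractions sum to one. Split message $s$ into independent parts indexed by the nonempty sets $\Jc$, where part $\Jc$ has rate $r^\Jc_s/c_h$. All rates here are understood up to an arbitrarily small loss.

By \eqref{eq:ranges} and \eqref{eq:system},
\[
\frac1{c_h}\sum_{\Jc\ni j}\rv^\Jc\in\frac{2hB_h}{c_h}\Pc(f_j).
\]
So, by Lemma~\ref{lem:route}(i), the $j$th routing share can carry to $a_j$ all parts whose index contains $j$. The parts with index $\Jc$ are then known to every $a_j$ with $j\in\Jc$. Since $\rv^\Jc/c_h\in(2/c_h)\Pc(g_\Jc)$, Lemma~\ref{lem:bc} delivers them over the broadcast share of $\Jc$.

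Every outgoing symbol is a function of the sending node's own messages and incoming symbols, so this is a valid code. It has zero error, and its rate approaches $\sum_\Jc\rv^\Jc/c_h$. By \eqref{eq:system}, this is at least $(\Rv-\lv)^+/c_h$.
\end{proof}

The next theorem shows that the additive terms in Theorems~\ref{thm:one} and~\ref{thm:many} are optimal. It also shows that no graph without a one-node separator obeys the bound of Theorem~\ref{thm:one} for all capacities, demands, and added relay edges.

\begin{theorem}\label{thm:tight}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] For every $h\ge1$, there is a $B_h$-unicast network $\Nc$ with $\delta\mathbf1\in\Rc_0(\Nc)$ such that deleting one edge of capacity $\delta$ leaves a network $\Nc'$ with a separator of size $h$ and $\Rc(\Nc')=\{\mathbf0\}$.
\item[(b)] Let $G$ be a directed acyclic graph with disjoint nonempty node sets $\mathcal X$ and $\mathcal Y$, where the nodes of $\mathcal X$ have no incoming edges. Suppose that no single node meets all paths from $\mathcal X$ to $\mathcal Y$. For every $\epsilon>0$, there are positive capacities on $G$ and two unicast sessions from $\mathcal X$ to $\mathcal Y$ with the following property. Form $\Nc$ by adding new nodes $x,y$ and edges of capacity $\delta$ from both source nodes to $x$, from $x$ to $y$, and from $y$ to both sinks. Form $\Nc'$ by deleting $(x,y)$. Then $(\delta,\delta)\in\Rc_0(\Nc)$ and $\Rc(\Nc')\subseteq[0,\epsilon]^2$.
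\end{enumerate}
\end{theorem}
\begin{proof}
(a) Index the sessions by the subsets $s\subseteq[h]$ of size $\lfloor h/2\rfloor$. Session $s$ runs from node $v_s$ to node $t_s$. The other nodes are $a_1,\ldots,a_h,x,y$. Include an edge $(v_s,a_j)$ of capacity $\delta$ for each $j\in s$, and an edge $(a_j,t_s)$ of capacity $B_h\delta$ for each $j\notin s$. Also include all edges $(v_s,x)$ and $(y,t_s)$, and the edge $(x,y)$, each of capacity $\delta$.

Let the messages be strings of $\lfloor n\delta\rfloor$ bits. Each $a_j$ forwards all messages it receives, and $(x,y)$ carries the binary sum of all messages. If $s'\ne s$, there is some $j\in s'\setminus s$, so $t_s$ receives $M_{s'}$ through $a_j$. It can therefore recover $M_s$ from the sum. After $(x,y)$ is deleted, $\{a_1,\ldots,a_h\}$ is a separator and no path leads from $v_s$ to $t_s$. Hence no session has positive rate.

(b) By Menger's theorem, $G$ has two node-disjoint paths from $\mathcal X$ to $\mathcal Y$. Name their ends so that one runs from $v_1$ to $t_2$ and the other from $v_2$ to $t_1$. Let session $i$ run from $v_i$ to $t_i$. Give capacity $\delta$ to the edges of the two paths, and total capacity at most $\epsilon$ to the other edges of $G$.

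In $\Nc$, each sink receives the other session's message along one of the paths, and the sum of the two messages through $(x,y)$. So $(\delta,\delta)\in\Rc_0(\Nc)$. In $\Nc'$, every path from $v_i$ to $t_i$ uses an edge of $G$ outside the two chosen paths. The cut-set bound gives $R_i\le\epsilon$.
\end{proof}

Finally, \eqref{eq:dcode} holds at every blocklength, which has a consequence for rates outside the capacity region. Let $p_n(\Rv)$ be the largest success probability of a code of blocklength $n$ and rate $\Rv$ on $\Nc$.

\begin{corollary}\label{cor:exp}
Suppose that $\Nc$ has a one-node separator, and let
\[
D(\Rv)=\min_{\rv\in\Rc(\Nc)}\sum_{s\in\Sc}(R_s-r_s)^+ .
\]
Then $p_n(\Rv)\le2^{-nD(\Rv)}$ for every $n$, and $-\frac1n\log p_n(\Rv)\to D(\Rv)$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Take $\Nc'=\Nc$. Applying \eqref{eq:dcode} with $d=-\frac1n\log p_n(\Rv)$ gives $D(\Rv)\le d$, which is the first assertion.

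For the other direction, choose a minimizer $\rv\le\Rv$. Theorem~\ref{thm:one} with $\delta=0$ gives $\rv\in\Rc_0(\Nc)$. Fix $\eta>0$. Repeating a suitable zero-error code gives, for all large $n$, a zero-error code of blocklength $n$ and rate $(\rv-\eta\mathbf1)^+$. Identify its message sets with subsets of the rate-$\Rv$ message sets, and encode the other messages arbitrarily. The success probability is at least
\[
\prod_{s\in\Sc}\frac{2^{n(r_s-\eta)}}{2\cdot2^{nR_s}}=2^{-n(D(\Rv)+k\eta)-k}.
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Conclusion}

In an acyclic network of error-free links, removing capacity $\delta$ costs at most $\delta$ in total rate whenever one node separates the sources from the sinks afterwards. With a separator of $h$ nodes, the same holds with total loss $\binom h{\lfloor h/2\rfloor}\delta$, up to a multiplicative factor that depends only on $h$. The additive terms are best possible. We have not determined the smallest valid factor for $h\ge2$. In particular, our results do not decide whether a loss of $\delta$ per source suffices, with no such factor, in general directed networks.

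\section*{Appendix A\\ Polymatroids and Chains}

Let $f$ and $g$ be rank functions on $\Sc$. Facts (A1)--(A3) are due to Edmonds \cite{Edmonds}; see also \cite[Chs.~44 and~46]{Schrijver}. Fact (A4) is from \cite{BTK}.

\begin{enumerate}
\item[(A1)] The \emph{greedy vector} of an ordering $s_1,\ldots,s_k$ of $\Sc$ has entries
\[
x_{s_i}=f(\{s_1,\ldots,s_i\})-f(\{s_1,\ldots,s_{i-1}\}).
\]
Every vector in $\Pc(f)$ is dominated by a convex combination of greedy vectors.
\item[(A2)] For $\wv\ge\mathbf0$,
\[
\hat f(\wv):=\max_{\xv\in\Pc(f)}\wv\cdot\xv=\int_0^\infty f(\{\wv>\tau\})\,d\tau .
\]
\item[(A3)] The largest sum of a vector common to two polymatroids is
\[
\max_{\xv\in\Pc(f)\cap\Pc(g)}x(\Sc)=\min_{\Ac\subseteq\Sc}\bigl(f(\Ac)+g(\Ac^c)\bigr).
\]
\item[(A4)] The family of all subsets of $[h]$ can be partitioned into $\binom h{\lfloor h/2\rfloor}$ chains under inclusion.
\end{enumerate}

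\end{document}
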